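# Second-Order Statistics of Finite Controlled Markov Chains with Small Stationary Inputs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a finite-state process which, given an exogenous input $\zeta$, is a Markov chain with transition matrices $P_{\zeta_t}$. The input is $\zeta_t=\varepsilon\zeta^1_t$, where $\zeta^1$ is stationary, centered and bounded. Assume that $P_0$ is irreducible and aperiodic, and that $P_z$ has a Lipschitz second derivative near $z=0$. For small $\varepsilon$, Chen, Bušić and Meyn computed the steady-state correlations of the linearized model with error $O(\varepsilon^3)$. We give a short proof of their theorem.

(i) Their correlation formulae, and their expansion of the marginal distribution, all follow from one variation-of-constants identity applied conditionally on the input. No coupling estimate is used, the input correlations need not decay, and the errors are uniform in the lag.

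(ii) A stationary version is constructed separately, by coupling from the past. If $\zeta^1$ is also geometrically strong mixing, its power spectral density has a second-order expansion with error $O(\varepsilon^3\log(1/\varepsilon))$.

A two-state example shows that the order $\varepsilon^3$ is sharp, and that geometric decay of the input auto-covariance does not suffice in (ii).

## 1 Introduction

A finite Markov chain generally loses the Markov property when its transitions are modulated by a correlated signal. A typical model is
$$X_{t+1}=\varphi(X_t,\zeta_t,N_{t+1}),\qquad \zeta_t=\varepsilon\zeta^1_t,\qquad t\in\mathbb Z,$$
where $N$ is i.i.d. and independent of the bounded, centered, stationary process $\zeta^1$. Suppose that the nominal chain $X^\bullet$, with $\varepsilon=0$, is irreducible and aperiodic, and that the transition probabilities are smooth in the input. There are three natural questions for small $\varepsilon$.

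(i) Does the model have a stationary version, and how close is it to $X^\bullet$?

(ii) What are its mean and its correlations, to second order in $\varepsilon$?

(iii) Do these expansions carry over to power spectra?

Chen, Bušić and Meyn [1] studied these questions, motivated by demand dispatch in power grids. Their main result, Theorem 2.4, answers (ii). (Numbering and comparisons refer to the arXiv version of [1].) Its proof couples $X$ with $X^\bullet$ and then treats the statistics one at a time. It uses an approximate fixed-point equation for the mean, a recursion for the correlation with the input, and a separate calculation for each correlation of the noise.

The proof given here rests on one observation. The theorem involves only three conditional moments given the input, and all three solve the same recursion,
$$y_{t+1}=P_{\zeta_t}^{T}y_t .$$
A single expansion of this recursion holds for every input path. Each formula is then obtained by multiplying by at most two input values and taking the mean. The whole argument is in Appendices B and C.

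The model and the formulae are due to [1], and the tools are standard. The closest precedent is [1, Appendix E.2], where a product of transition matrices is expanded to estimate one cross-correlation. Our contribution is to show that this kind of expansion can replace all of the other estimates, including every use of the coupling. The underlying identity is familiar from perturbation theory [2, 3], and a related product expansion appears in [4]. Conditioning on the input is the usual approach to chains in random environments [5] and to quenched linear response [6]. For question (i) we use coupling from the past [7], which was applied to finite chains with covariates, and to their mixing properties, in [8].

Section 2 states the results, including an answer to (iii) under a stronger mixing hypothesis than that of [1]. The example in Section 3 shows why some strengthening is needed, and Section 4 concludes. The appendices contain the proofs, which use no result of [1].

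## 2 Model and main results

### 2.1 The controlled chain

The state space is $\{1,\dots,d\}$. We represent $X_t=j$ by the row vector $\Gamma_t=e^j$, the $j$th standard basis vector. Let $\{P_z\}$ be a family of transition matrices. Let $\mathcal F_t$ be generated by $\{\Gamma_s:s\le t\}$ and the *entire* input path $\zeta$. A *stationary solution* is a jointly stationary pair $(\Gamma,\zeta)$, indexed by $\mathbb Z$, such that
$$\mathsf E[\Gamma_{t+1}\mid\mathcal F_t]=\Gamma_tP_{\zeta_t}.\tag{1}$$
This is the martingale property of the model in [1, Appendix B], so the process studied there is a stationary solution.

**A1:** $P_0$ is irreducible and aperiodic. Near $z=0$, the map $z\mapsto P_z$ is $C^2$ with Lipschitz second derivative.

**A2:** $\zeta_t=\varepsilon\zeta^1_t$, where $\zeta^1$ is stationary, $\mathsf E[\zeta^1_t]=0$ and $|\zeta^1_t|\le1$.

Throughout, $0\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0\in(0,\frac12]$ is small and depends only on $\{P_z\}$. The symbol $O(\varepsilon^k)$ denotes a quantity, possibly random, whose norm is almost surely at most $C\varepsilon^k$. The constant $C$ depends only on $\{P_z\}$, and in particular not on time indices.

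Let $\pi_0$ be the invariant pmf of $P_0$. Let $\mathcal E$ and $\mathcal W$ be the first and second derivatives of $P_z$ at $0$, and put
$$A=P_0^T,\qquad B=(\pi_0\mathcal E)^T,\qquad \Pi_0=\operatorname{diag}(\pi_0),\qquad \Sigma^{\Delta^\bullet}=\Pi_0-A\Pi_0P_0 .$$
Following [1], define $B_t=\mathcal E^T\Gamma_t^T$, $V_t=\frac12\mathcal W^T\Gamma_t^T$, and
$$\Delta_{t+1}=\Gamma_{t+1}-\Gamma_tP_{\zeta_t},\qquad D_{t+1}=B_t^T\zeta_t+V_t^T\zeta_t^2+\Delta_{t+1}.$$
By (1), $\mathsf E[\Delta_{t+1}\mid\mathcal F_t]=0$. Taylor's theorem gives the linearized model
$$\Gamma_{t+1}=\Gamma_tP_0+D_{t+1}+O(\varepsilon^3).\tag{2}$$

### 2.2 Correlation formulae

We begin with existence, which is proved in Appendix A.

**Proposition 2.1.** *Under A1 and A2 there is a jointly stationary triple $(\Gamma,\Gamma^\bullet,\zeta)$ in which $(\Gamma,\zeta)$ is a stationary solution, $\Gamma^\bullet$ is a Markov chain with transition matrix $P_0$ that is independent of $\zeta$, and*
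$$\mathsf P\{\Gamma_t\ne\Gamma^\bullet_t\}=O(\varepsilon).$$

For any stationary solution, write $\pi_\varepsilon=\mathsf E[\Gamma_t]$, $\Pi_\varepsilon=\operatorname{diag}(\pi_\varepsilon)$, $R_\zeta(t)=\mathsf E[\zeta_t\zeta_0]$ and $\sigma_\zeta^2=R_\zeta(0)$. The other correlation functions are
$$\begin{aligned}
R_D(t)&=\mathsf E[D_t^TD_0], & R_{D,\zeta}(t)&=\mathsf E[D_t^T\zeta_0],\\
R_\Delta(t)&=\mathsf E[\Delta_t^T\Delta_0], & R_{\Gamma,\zeta}(t)&=\mathsf E[\Gamma_t^T\zeta_0],\\
R_{B\zeta}(t)&=\mathsf E[B_t\zeta_tB_0^T\zeta_0], & R_{\Delta^2,\zeta}(t)&=\mathsf E[\Delta_t^T\Delta_t\zeta_0],\\
R_{B\zeta,\Delta}(t)&=\mathsf E[B_t\zeta_t\Delta_0], & R_{V\zeta^2,\Delta}(t)&=\mathsf E[V_t\zeta_t^2\Delta_0].
\end{aligned}$$

**Theorem 2.2** (Chen, Bušić and Meyn). *Under A1 and A2, every stationary solution satisfies, uniformly in $t\in\mathbb Z$,*
$$R_{D,\zeta}(t)=BR_\zeta(t-1)+O(\varepsilon^3),\tag{3}$$
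$$\begin{aligned}R_D(t)={}&R_{B\zeta}(t)+R_\Delta(t)+R_{B\zeta,\Delta}(t-1)+R_{B\zeta,\Delta}(-t-1)^T\\&+R_{V\zeta^2,\Delta}(t-1)+R_{V\zeta^2,\Delta}(-t-1)^T+O(\varepsilon^3).\end{aligned}\tag{4}$$
*The terms in (4) are as follows.*

**(a)** *For $t\ge0$,*
$$R_{B\zeta}(t)=(P_0^t\mathcal E)^T\Pi_0\mathcal E\,R_\zeta(t)+O(\varepsilon^3).$$

**(b)** *$R_\Delta(t)=0$ for $t\neq0$, and*
$$\begin{aligned}R_\Delta(0)={}&\Pi_\varepsilon-A\Pi_\varepsilon P_0-\big[A\operatorname{diag}(R_{\Gamma,\zeta}(0))\mathcal E+\mathcal E^T\operatorname{diag}(R_{\Gamma,\zeta}(0))P_0\big]\\&-\tfrac12\sigma_\zeta^2\big[A\Pi_0\mathcal W+2\mathcal E^T\Pi_0\mathcal E+\mathcal W^T\Pi_0P_0\big]+O(\varepsilon^3).\end{aligned}$$
*At $\varepsilon=0$ this equals $\Sigma^{\Delta^\bullet}$.*

**(c)** *$R_{B\zeta,\Delta}(t)=0$ for $t<0$. For $t\ge0$, with the sum empty at $t=0$,*
$$R_{B\zeta,\Delta}(t)=\mathcal E^TA^tR_{\Delta^2,\zeta}(-t)+\mathcal E^T\sum_{i=0}^{t-1}A^{t-1-i}\mathcal E^TA^iR_\zeta(t-i)\,\Sigma^{\Delta^\bullet}+O(\varepsilon^3).$$

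**(d)** *$R_{V\zeta^2,\Delta}(t)=0$ for $t<0$. For $t\ge0$,*
$$R_{V\zeta^2,\Delta}(t)=\tfrac12\sigma_\zeta^2(P_0^t\mathcal W)^T\Sigma^{\Delta^\bullet}+O(\varepsilon^3).$$

This contains [1, Theorem 2.4], which also assumes that $R_\zeta$ is summable. The remainder in (b) is missing from the statement in [1] but present in its derivation. Section 3 shows that it cannot be dropped.

The next result, which is [1, Proposition 2.5], expresses the remaining unknowns in terms of $R_\zeta$. It is proved in Appendix D. Let $U_1=[I-P_0+\mathbf 1\pi_0]^{-1}$ be the fundamental matrix, where $\mathbf 1$ is the column vector of ones.

**Proposition 2.3.** *Under A1 and A2, every stationary solution satisfies the following, uniformly in $t\in\mathbb Z$.*

(i) *$\pi_\varepsilon=\pi_0+\xi U_1+O(\varepsilon^3)$, where $\xi=R_{\Gamma,\zeta}(0)^T\mathcal E+\frac12\sigma_\zeta^2\pi_0\mathcal W$.*

(ii) *With $v=R_{\Gamma,\zeta}(-t-1)$,*
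$$R_{\Delta^2,\zeta}(-t)=\operatorname{diag}(Av)-A\operatorname{diag}(v)P_0+R_\zeta(t+1)\big[\operatorname{diag}(B)-A\Pi_0\mathcal E-\mathcal E^T\Pi_0P_0\big]+O(\varepsilon^3).$$

(iii) *$R_{\Gamma,\zeta}(t)=\sum_{k\ge1}A^{k-1}B\,R_\zeta(t-k)+O(\varepsilon^3)$, and $A^kB\to0$ geometrically fast.*

### 2.3 Power spectral densities

For a stationary row vector process $Y$, let $\Sigma_Y(t)=\operatorname{Cov}(Y_t,Y_0)$ and $\mathrm S_Y(\theta)=\sum_t\Sigma_Y(t)e^{-j\theta t}$. Summing the errors over all lags requires a further assumption, which the results above do not need.

**A3:** $\zeta^1$ is geometrically strong mixing. That is,
$$\alpha(n)=\sup|\mathsf P(F\cap G)-\mathsf P(F)\mathsf P(G)|$$
tends to zero geometrically fast, where the supremum is over $F\in\sigma(\zeta^1_s:s\le0)$ and $G\in\sigma(\zeta^1_s:s\ge n)$.

**Proposition 2.4.** *Assume A1–A3, and consider the process constructed in Appendix A. Let $Y_t=(\Gamma_t,D_t,\zeta_t)$, or let $Y_t=f(X_t,\zeta_t)\in\mathbb R^m$, where each $f(x,\cdot)$ has a Lipschitz second derivative on $[-\varepsilon_0,\varepsilon_0]$. Then, uniformly in $\theta$,*
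$$\mathrm S_Y(\theta)=\mathrm S_Y^\bullet(\theta)+\varepsilon^2\mathrm S^{(2)}_Y(\theta)+O(\varepsilon^3\log(1/\varepsilon)).$$
*Here $\mathrm S^\bullet_Y$ is the density at $\varepsilon=0$, and $\mathrm S_Y^{(2)}$ is the Fourier transform of the $\varepsilon^2$ coefficient of $\Sigma_Y$, given in Appendix E. The constant may also depend on $f$ and $\alpha$.*

## 3 Example: a chain without memory

Take $d=2$, and for $|z|\le\frac14$ let both rows of $P_z$ equal
$$\big(\tfrac12+g(z),\ \tfrac12-g(z)\big),\qquad g(z)=z^2+z^3 .$$
Given the input, the states are independent, and $X_t=1$ with probability $\frac12+g(\zeta_{t-1})$.

**The order of the error.** The $(1,1)$ entry of $R_\Delta(0)$ is $\frac14-\mathsf E[g(\zeta_0)^2]=\frac14+O(\varepsilon^4)$. Here $\mathcal E=0$ and both rows of $\mathcal W$ equal $(2,-2)$. The explicit terms in Theorem 2.2(b) therefore give
$$\big(\tfrac12+\sigma_\zeta^2+\mathsf E[\zeta_0^3]\big)-\tfrac14-\sigma_\zeta^2=\tfrac14+\mathsf E[\zeta_0^3].$$
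The remainder has exact order $\varepsilon^3$ whenever $\mathsf E[(\zeta_0^1)^3]\ne0$.

**The mixing hypothesis.** Let $\zeta^1_t=a\,s_t$, where the $s_t$ are independent fair signs and $a$ is an independent fair $\{0,1\}$ variable. Then A2 holds and $R_\zeta(t)=0$ for all $t\ne0$. However, for every $t\ne0$,
$$\operatorname{Cov}(\Gamma_t(1),\Gamma_0(1))=\operatorname{Cov}(g(\zeta_{t-1}),g(\zeta_{-1}))=\varepsilon^4/4 .$$
The covariance does not tend to zero, so $\Gamma$ has no spectral density when $\varepsilon>0$. Hence geometric decay of $R_\zeta$, the hypothesis of [1, Proposition 2.8], is not sufficient for the spectral expansion. Theorem 2.2 is unaffected.

## 4 Conclusions

The second-order correlation formulae need only three facts: the chain is Markov given the input, $P_z$ is smooth, and the powers of $P_0$ damp vectors with zero sum geometrically. Mixing of the input matters only for spectra. We have not determined the weakest condition that could replace A3.

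# Appendices

## A Coupling from the past

We prove Proposition 2.1. Nothing in this appendix is used in Appendices B–D.

Let the $N_t$ be i.i.d. uniform on $[0,1)^d$ and independent of $\zeta^1$. Put $c_z(i,j)=\sum_{k\le j}P_z(i,k)$, and let $L$ be a Lipschitz constant for these functions of $z$. Define the 0–1 stochastic matrix
$$G_t(i,j)=\mathbb I\{c_{\zeta_{t-1}}(i,j-1)\le N_t(i)<c_{\zeta_{t-1}}(i,j)\},$$
and define $G_t^\bullet$ in the same way with zero input. Call $t$ *exposed* if $|N_t(i)-c_0(i,j)|\le L\varepsilon$ for some $i,j\in\{1,\dots,d\}$. This event depends only on $N_t$ and has probability at most $2d^2L\varepsilon$. If $t$ is not exposed, then $G_t=G_t^\bullet$.

Choose $\ell$ with $P_0^\ell(i,1)>0$ for all $i$. With positive probability, $G_1^\bullet\cdots G_\ell^\bullet$ sends every state to $1$. Indeed, the rows of these matrices are independent, and at step $k$ each $i$ with $P_0^{\ell-k+1}(i,1)>0$ can move to some $j$ with $P_0^{\ell-k}(j,1)>0$.

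Call a block of $\ell$ consecutive times *good* if none is exposed and the product of the $G^\bullet_t$ over the block sends every state to $1$. For $\varepsilon_0$ small, a block is good with probability at least some $\delta>0$ that does not depend on $\varepsilon$. Disjoint blocks are independent, so
$$\mathsf P\{k\text{ given consecutive times contain no good block}\}\le(1-\delta)^{\lfloor k/\ell\rfloor}.\tag{5}$$

A product that includes a good block has identical rows, and further factors on the left do not change it. Hence the limits
$$\Gamma_t=\lim_{n\to\infty}e^1G_{t-n}\cdots G_t,\qquad \Gamma^\bullet_t=\lim_{n\to\infty}e^1G^\bullet_{t-n}\cdots G^\bullet_t$$
exist almost surely and are jointly stationary with $\zeta$. We have $\Gamma_{t+1}=\Gamma_tG_{t+1}$, and $N_{t+1}$ is independent of $\mathcal F_t$, so (1) holds. Likewise $\Gamma^\bullet$ is Markov with transition matrix $P_0$, and it depends on $N$ alone.

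Let $\tau$ be the least $n$ such that $\{-n+1,\dots,0\}$ contains a good block. If $\Gamma_0\ne\Gamma_0^\bullet$, then $-k$ is exposed for some $0\le k<\tau$. The event $\{\tau>k\}$ is independent of $N_{-k}$, so (5) gives
$$\mathsf P\{\Gamma_0\ne\Gamma_0^\bullet\}\le2d^2L\varepsilon\sum_{k\ge0}\mathsf P\{\tau>k\}\le2d^2L\varepsilon\,\ell/\delta.\qquad\square$$

## B Conditional moments

We use the maximum absolute column sum as the matrix norm. By A1, $\|A^k-\pi_0^T\mathbf 1^T\|\le\kappa\rho^k$ for some $\kappa<\infty$ and $\rho<1$. Consequently,
$$\|A^kH\|\le\kappa\rho^k\|H\|\quad\text{whenever each column of }H\text{ sums to zero.}\tag{6}$$
Write $A_z=P_z^T$. Since $P_z\mathbf 1=\mathbf 1$ for all $z$, the bound (6) applies to $A_z-A$ and to $\mathcal E^T$.

**Lemma B.1.** *Let $Z$ be an $\mathcal F_s$-measurable row vector with entries in $[-1,1]$, and put $y_t=\mathsf E[\Gamma_t^TZ\mid\zeta]$. Then, uniformly in $t\ge s$,*
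$$y_t=A^{t-s}y_s+\sum_{i=s}^{t-1}A^{t-1-i}(A_{\zeta_i}-A)y_i,\tag{7}$$
$$y_t=A^{t-s}y_s+O(\varepsilon),\tag{8}$$
$$y_t=A^{t-s}y_s+\sum_{i=s}^{t-1}\zeta_iA^{t-1-i}\mathcal E^Ty_i+O(\varepsilon^2).\tag{9}$$
*The bound (9) remains valid if each $y_i$ inside the sum is changed by $O(\varepsilon)$.*

*Proof.* By (1), $y_{t+1}=A_{\zeta_t}y_t=Ay_t+(A_{\zeta_t}-A)y_t$ for $t\ge s$. Iterating gives (7). The matrices $A_{\zeta_i}-A=O(\varepsilon)$ and $A_{\zeta_i}-A-\zeta_i\mathcal E^T=O(\varepsilon^2)$ have zero column sums, and $\|y_i\|\le1$. So (6) bounds the errors in (8) and (9) by geometric series. The last claim follows from (6) with $H=\mathcal E^T$. $\square$

We apply the lemma to three moments:
$$p_t=\mathsf E[\Gamma_t^T\mid\zeta],\qquad M_t=\mathsf E[\Gamma_t^T\Gamma_0\mid\zeta],\qquad K_t=\mathsf E[\Gamma_t^T\Delta_0\mid\zeta].$$

**The mean.** Take $Z=1$ and let $s\to-\infty$. Each $p_s$ is a pmf, so $A^{t-s}p_s\to\pi_0^T$, and (8) gives
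$$p_t=\pi_0^T+O(\varepsilon).\tag{10}$$

**Correlation with the state.** Take $Z=\Gamma_0$ and $s=0$. Since $\Gamma_0^T\Gamma_0=\operatorname{diag}(\Gamma_0)$, we have $M_0=\operatorname{diag}(p_0)$. By (8) and (10),
$$M_t=A^t\Pi_0+O(\varepsilon),\qquad t\ge0.\tag{11}$$

**Correlation with the noise.** Take $Z=\Delta_0$ and $s=0$. Since $\mathsf E[\Delta_0\mid\mathcal F_{-1}]=0$, we have $K_t=0$ for $t<0$. For the same reason, the decomposition $\Gamma_0=\Gamma_{-1}P_{\zeta_{-1}}+\Delta_0$ is conditionally orthogonal, so
$$K_0=\mathsf E[\Delta_0^T\Delta_0\mid\zeta]=\operatorname{diag}(p_0)-A_{\zeta_{-1}}\operatorname{diag}(p_{-1})P_{\zeta_{-1}}.\tag{12}$$
By (10), $K_0=\Sigma^{\Delta^\bullet}+O(\varepsilon)$. Now (8), and then (9), give for $t\ge0$
$$K_t=A^t\Sigma^{\Delta^\bullet}+O(\varepsilon),\tag{13}$$
$$K_t=A^tK_0+\sum_{i=0}^{t-1}\zeta_iA^{t-1-i}\mathcal E^TA^i\Sigma^{\Delta^\bullet}+O(\varepsilon^2).\tag{14}$$

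## C Proof of Theorem 2.2

**Equations (3) and (4).** Since $\mathsf E[\Delta_t\mid\zeta]=0$, (10) gives
$$\mathsf E[D_t^T\mid\zeta]=\zeta_{t-1}\mathcal E^Tp_{t-1}+O(\varepsilon^2)=\zeta_{t-1}B+O(\varepsilon^2).$$
Multiplying by $\zeta_0$ and taking the mean yields (3).

Next, expand $R_D(t)=\mathsf E[D_{t+1}^TD_1]$ into nine terms. Three of them contain at least three factors of the input, and so are $O(\varepsilon^3)$. By stationarity, the other six are those in (4).

**Parts (a), (c) and (d).** Conditioning on the input gives the exact identities
$$R_{B\zeta}(t)=\mathcal E^T\,\mathsf E[\zeta_t\zeta_0M_t]\,\mathcal E,\qquad R_{B\zeta,\Delta}(t)=\mathcal E^T\,\mathsf E[\zeta_tK_t],\qquad R_{V\zeta^2,\Delta}(t)=\tfrac12\mathcal W^T\,\mathsf E[\zeta_t^2K_t].$$
The last two vanish for $t<0$. For $t\ge0$, substitute (11), (14) and (13), respectively, and note that $\mathsf E[\zeta_tK_0]=R_{\Delta^2,\zeta}(-t)$ by (12) and stationarity. The resulting formulae are (a), (c) and (d).

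**Part (b).** Martingale differences are uncorrelated, so $R_\Delta(t)=0$ for $t\ne0$. Also $R_\Delta(0)=\mathsf E[K_0]$. Put $z=\zeta_{-1}$ and $\Lambda=\operatorname{diag}(p_{-1})=\Pi_0+O(\varepsilon)$. Taylor's theorem applied to (12) gives
$$\begin{aligned}K_0={}&\operatorname{diag}(p_0)-A\Lambda P_0-z\big[A\Lambda\mathcal E+\mathcal E^T\Lambda P_0\big]\\&-\tfrac12z^2\big[A\Pi_0\mathcal W+2\mathcal E^T\Pi_0\mathcal E+\mathcal W^T\Pi_0P_0\big]+O(\varepsilon^3).\end{aligned}\tag{15}$$
Take the mean, using $\mathsf E[\operatorname{diag}(p_0)]=\mathsf E[\Lambda]=\Pi_\varepsilon$ and $\mathsf E[z\Lambda]=\operatorname{diag}(R_{\Gamma,\zeta}(0))$. This is (b). At $\varepsilon=0$, (10) gives $\Pi_\varepsilon=\Pi_0$, and the formula reduces to $\Sigma^{\Delta^\bullet}$. $\square$

## D Proof of Proposition 2.3

(i) Let $h=\mathsf E[(A_{\zeta_0}-A)p_0]$. By Taylor's theorem and (10), $h=\xi^T+O(\varepsilon^3)$. Take the mean of (7) with $Z=1$, and let $s\to-\infty$:
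$$\pi_\varepsilon^T=\pi_0^T+\sum_{k\ge0}A^kh=\pi_0^T+U_1^Th .$$
The second equality holds because the entries of $h$ sum to zero and $U_1=\sum_{k\ge0}(P_0-\mathbf 1\pi_0)^k$.

(ii) In (15), substitute $p_0=A_zp_{-1}=Ap_{-1}+zB+O(\varepsilon^2)$ and $z\Lambda=z\Pi_0+O(\varepsilon^2)$. This gives
$$K_0=\operatorname{diag}(Ap_{-1})-A\Lambda P_0+z\big[\operatorname{diag}(B)-A\Pi_0\mathcal E-\mathcal E^T\Pi_0P_0\big]+O(\varepsilon^2).$$
Multiply by $\zeta_t$ and take the mean, using $\mathsf E[\zeta_tp_{-1}]=v$.

(iii) Insert (10) into the sum in (9), with $Z=1$, and let $s\to-\infty$:
$$p_t=\pi_0^T+\sum_{k\ge1}\zeta_{t-k}A^{k-1}B+O(\varepsilon^2).$$
Multiply by $\zeta_0$, which has mean zero, and take the mean. The decay of $A^kB$ follows from (6). $\square$

## E Proof of Proposition 2.4

**Expansion at each lag.** We first show that, uniformly in $t$,
$$\Sigma_Y(t)=\Sigma_Y^\bullet(t)+\varepsilon^2\Sigma_Y^{(2)}(t)+O(\varepsilon^3),\tag{16}$$
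with bounded coefficients that do not depend on $\varepsilon$. Theorem 2.2 and Proposition 2.3 give expansions of this form for $\pi_\varepsilon$, $R_{\Gamma,\zeta}$, $R_{D,\zeta}$ and $R_D$. Negative lags in (a) are obtained by transposition.

Put $\tilde A=A-\pi_0^T\mathbf 1^T$. Iterating (2) gives
$$(\Gamma_t-\pi_0)^T=\sum_{i\ge0}\tilde A^iD_{t-i}^T+O(\varepsilon^3).$$
The means of $\Gamma_t-\pi_0$ and $D_t$ are $O(\varepsilon^2)$, so centering changes their correlations by $O(\varepsilon^4)$. Therefore, up to $O(\varepsilon^3)$,
$$\Sigma_\Gamma(t)=\sum_{i,k\ge0}\tilde A^iR_D(t-i+k)(\tilde A^k)^T,\qquad \operatorname{Cov}(\Gamma_t,D_0)=\sum_{i\ge0}\tilde A^iR_D(t-i).$$
This proves (16) for $Y=(\Gamma,D,\zeta)$.

For $Y_t=f(X_t,\zeta_t)$, write $Y_t=\Gamma_t\Phi(\zeta_t)$, where $\Phi(z)=\Phi_0+z\Phi_1+\frac12z^2\Phi_2+O(|z|^3)$. For $t\ge0$, (9)–(11) give, up to $O(\varepsilon^3)$,
$$\begin{aligned}
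\mathsf E[Y_0]={}&\pi_\varepsilon\Phi_0+R_{\Gamma,\zeta}(0)^T\Phi_1+\tfrac12\sigma_\zeta^2\pi_0\Phi_2,\\
\mathsf E[Y_t^TY_0]={}&\Phi_0^T(\Sigma_\Gamma(t)+\pi_\varepsilon^T\pi_\varepsilon)\Phi_0+\Phi_1^T\mathsf E[\zeta_tM_t]\Phi_0+\Phi_0^T\mathsf E[\zeta_0M_t]\Phi_1\\
&+R_\zeta(t)\Phi_1^TA^t\Pi_0\Phi_1+\tfrac12\sigma_\zeta^2\big(\Phi_2^TA^t\Pi_0\Phi_0+\Phi_0^TA^t\Pi_0\Phi_2\big),\\
\mathsf E[\zeta_uM_t]={}&A^t\operatorname{diag}(R_{\Gamma,\zeta}(-u))+\sum_{i=0}^{t-1}R_\zeta(u-i)A^{t-1-i}\mathcal E^TA^i\Pi_0 .
\end{aligned}$$
Together with $\Sigma_Y(-t)=\Sigma_Y(t)^T$, these give (16).

**Decay.** In both cases $Y_t$ is a bounded function of $(\Gamma_{t-1},\Gamma_t,\zeta_{t-1},\zeta_t)$. For $t\ge2$, let $n=\lfloor t/2\rfloor$. Let $Y_t'$ be the value obtained when the recursion of Appendix A is restarted from $e^1$ at time $n$. Then $Y_t'=Y_t$ if $\{n+1,\dots,t-1\}$ contains a good block. By (5), the exceptional probability is geometrically small in $t$.

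Given $\zeta$, the variables $Y_t'$ and $Y_0$ are independent. Their conditional means are bounded functions of $(\zeta_s)_{s\ge n}$ and $(\zeta_s)_{s\le0}$, respectively. For real functions $U,U'$ of these two families, Ibragimov's inequality [9] states that
$$|\operatorname{Cov}(U,U')|\le4\alpha(n)\|U\|_\infty\|U'\|_\infty .$$
By A3, there are therefore $C<\infty$ and $r\in(0,1)$ such that $\|\Sigma_Y(t)\|\le Cr^{|t|}$ for all $t$ and all $\varepsilon\in[0,\varepsilon_0]$.

**Summation.** Comparing this bound with (16) gives $\|\Sigma_Y^{(2)}(t)\|\le C(\varepsilon+\varepsilon^{-2}r^{|t|})$ for every $\varepsilon\in(0,\varepsilon_0]$. The choice $\varepsilon=\varepsilon_0r^{|t|/3}$ shows that $\|\Sigma_Y^{(2)}(t)\|\le Cr^{|t|/3}$. The remainder in (16) is thus at most $C\min(\varepsilon^3,r^{|t|/3})$. Splitting the sum over $t$ where these two bounds cross, as in [1, Appendix E.4], gives $O(\varepsilon^3\log(1/\varepsilon))$. This bounds the Fourier transform of the remainder uniformly in $\theta$. $\square$
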